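\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\PP}{\mathscr P}
\DeclareMathOperator{\sign}{sign}

\title{A natural learning rule with a universally monotone error,\\ and why it has to depend on the order of the sample}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Devroye, Gy\"orfi and Lugosi conjectured that no universally consistent classifier is ``smart'', that is, has an expected error which never grows with the sample size. Pestov found a counterexample and asked for a natural one. We give one: train recursively on two thirds of the sample separately, and let a histogram on the last third settle the disagreements. This rule is deterministic, runs in nearly linear time, is smart and strongly universally consistent, and can be tuned to attain the minimax rate on H\"older classes up to a logarithmic factor. We also show that every rule can be made smart at a small cost without randomization. Conversely, we prove the conjecture for every deterministic rule that ignores the order of the sample, even if monotonicity is only required from some sample size on.
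\end{abstract}

\section{Introduction}

A learning rule $g=(g_n)$ turns a labelled $n$-sample into a classifier. Write $\bar L_n(g)$ for its expected misclassification error when the sample is i.i.d. The rule is \emph{universally consistent} if $\bar L_n(g)$ tends to the Bayes error under every data distribution, and \emph{smart} if under every distribution
\[\bar L_1(g)\geq \bar L_2(g)\geq \bar L_3(g)\geq\ldots\]
Having observed that several standard rules are not smart, \citet[Sect.~6.8 and Problem~6.16]{DGL} conjectured that the two properties are incompatible. Empirical risk minimizers can fail to be monotone as well \citep{LVM}.

The conjecture was refuted by \citet{Pestov}, who constructed a deterministic smart consistent rule for two labels. That rule waits for very long blocks of data between updates and comes with no rate of convergence. \citet{BDKMMS} then showed that any rule, with finitely many labels, can be converted to a smart one at an additive cost of $O(\sqrt{\log n/n})$. Their conversion is randomized: it spoils its predictions with noise, and pays for later mistakes by reducing the noise. \citet{Mhammedi} had earlier obtained monotonicity with high probability. Pestov's article ends with the challenge of finding a natural smart algorithm.

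We have two aims: to meet this challenge, and to explain why the classical rules fail it.

The difficulty isolated by Pestov is that refining the partition of a histogram may increase the error. Our remedy is to consult the finer histogram only where the old rule disagrees with an independent copy of itself. Suppose that on some cell each of the two copies predicts $1$ with probability $s$, while the label is $1$ with probability $p$. When the copies disagree, let one fresh label from the cell decide. The outcome is $1$ with probability
\[s^2+2s(1-s)p=s+s(1-s)(2p-1),\]
so the error on the cell goes down by
\[s(1-s)(2p-1)^2\geq0.\]
No relation between $s$ and $p$ is needed. In particular, the two copies may have been trained on coarser cells, whose label frequencies were quite different.

This suggests the following rule. Cut the sample into three equal parts. Apply the rule recursively to the first part and to the second. Where the two classifiers disagree, take a vote among the points of the third part that lie in the same cell of a finer partition. We prove that this rule is smart and strongly universally consistent, for any finite number of labels (Theorems~\ref{t:smart} and~\ref{t:consistent}). For two labels, a $\beta$-H\"older regression function on the $d$-cube and a density bounded below, suitable cells give the minimax rate $n^{-\beta/(2\beta+d)}$ up to a logarithmic factor, and faster rates under a margin condition (Theorem~\ref{t:rate}).

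The architecture is older than the conjecture. It is the \emph{arbiter tree} which \citet{CS} proposed for learning from partitioned data, except that our arbiters are histograms trained on fresh examples. A third classifier that settles the disagreements of two others also appears in \citet{Schapire} and \citet{Simon}. The map $s\mapsto s+s(1-s)(2p-1)$ is a step of the replicator dynamics, whose payoff-improving property is well known in the theory of imitation and reinforcement \citep{Schlag,BMS}. What is new here is that the architecture gives a smart, universally consistent classifier with nearly optimal rates.

The arbiter tree tosses no coins, but it uses the order of the examples. Our second result shows that the order can replace the coins quite generally. Every deterministic rule $g$ can be converted to a \emph{deterministic} smart rule whose expected error is at most
\[\ell+O\left(\sqrt{\frac{\ell\log n}{n}}+\frac{\log^2n}{n}\right),\qquad \ell=\bar L_m(g),\quad n/12<m\leq n\]
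(Theorem~\ref{t:convert}; if $g$ predicts labels absent from its sample, add $K/m$ to $\ell$, where $K$ is the number of labels). This removes the randomization from the theorem of \citet{BDKMMS}, and improves their bound when $\ell$ is small.

Our third result is that one cannot give up both the coins and the order. \emph{The conjecture of Devroye, Gy\"orfi and Lugosi is true for every deterministic permutation-invariant rule} (Theorem~\ref{t:impossible}). It remains true if monotonicity is only required from a fixed sample size on, if distance ties are broken by index, and, under a mild condition, if voting ties are broken by a coin. Thus no choice of $k_n$, weights, kernel, bandwidth, splitting criterion or penalty makes a nearest neighbour rule, a kernel rule, a histogram, an order-independent decision tree or a support vector machine both universally consistent and smart.

The reason is a matter of counting. Suppose that examples of a rare kind have probability $s$, and that $k$ of them are needed to mislead the rule. If the rule ignores the order, they may occupy any $k$ positions, so they contribute about $\binom nk s^k$ to the error. This grows with $n$. To remain smart the rule has to raise $k$ every few steps, so $k$ grows linearly, and the rare examples end up being ignored even when they are right.

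Sections~\ref{s:rules}--\ref{s:arbitration} contain the notation and three lemmas on voting. The arbiter tree is defined in Sect.~\ref{s:rule} and analysed in Sects.~\ref{s:monotone}--\ref{s:rate}. The conversion is in Sect.~\ref{s:convert}. The impossibility theorem is in Sect.~\ref{s:blind}, which can be read right after Sect.~\ref{s:rules}. We close with some remarks on the scope of the results.

\section{Learning rules}\label{s:rules}

The domain $\Omega$ is a standard Borel space, and the labels are $0,1,\ldots,K-1$. A labelled point $(X,Y)$ follows an unknown distribution. We write $\mu$ for the law of $X$, and $\eta_y(x)=P[Y=y\mid X=x]$. A classifier is a Borel map $f$ from $\Omega$ to the labels, and its error is $L(f)=P[f(X)\neq Y]$. A \emph{Bayes label} at $x$ is a label maximizing $\eta_y(x)$. The Bayes error $L^\ast$ is the least error of a classifier, and
\begin{equation}\label{e:excess}
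L(f)-L^\ast=\int\Bigl(\max_y\eta_y(x)-\eta_{f(x)}(x)\Bigr)\,d\mu(x).
\end{equation}

A \emph{deterministic rule} assigns a classifier $g_n(\sigma)$ to every labelled $n$-sample $\sigma$, $n\geq1$, so that $g_n(\sigma)(x)$ is jointly Borel. For an i.i.d.\ sample $D_n$ we put $\bar L_n(g)=\E L(g_n(D_n))$. The rule is \emph{consistent} if $\bar L_n(g)\to L^\ast$, and \emph{strongly consistent} if $L(g_n(D_n))\to L^\ast$ almost surely. The word ``universally'' means ``under every distribution''. Randomized rules will only occur in Sect.~\ref{s:blind}, and for them $\bar L_n(g)$ is also averaged over the randomization.

We use two standard tail bounds. If $S$ is a sum of $r\geq 1$ independent random signs and $t\geq0$, each of $P[S-\E S\geq t]$ and $P[S-\E S\leq -t]$ is at most $e^{-t^2/2r}$ (Hoeffding). A binomial variable with mean $M$ is less than $M/2$ with probability at most $e^{-M/8}$ (Chernoff). Logarithms are natural, and $\sign 0=0$.

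\section{Voting between two alternatives}\label{s:voting}

The first lemma is a form of the classical monotonicity of the majority vote; compare \citet[Sect.~3]{Pestov}.

\begin{lemma}\label{l:vote}
Let $S_r$ be the sum of $r$ independent variables, each equal to $1,-1,0$ with probabilities $p,q,1-p-q$. Then
\[\E\sign S_r=(p-q)\sum_{i=0}^{r-1}P[S_i=0].\]
If $r\geq1$, the sum on the right is at least $1$. If $p+q=1$, it is at most $2\sqrt r$.
\end{lemma}

\begin{proof}
The sign changes only when the walk leaves or enters $0$. Hence
\[\E\sign S_{i+1}-\E\sign S_i=(p-q)P[S_i=0]+pP[S_i=-1]-qP[S_i=1].\]
The last two terms cancel, because negating a path that ends at $0$ preserves its probability. This gives the identity. The lower bound follows from $S_0=0$. If $p+q=1$, then $S_i\neq0$ for odd $i$, and $P[S_{2j}=0]\leq\binom{2j}j4^{-j}\leq(2j+1)^{-1/2}$, which gives the upper bound.
\end{proof}

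The next lemma is only needed in Sect.~\ref{s:convert}. It concerns a sign test of exact level $1/q$, where $q$ is now a positive integer. Take two classifiers $h,f$, an i.i.d.\ $N$-sample, and an independent variable $U$ uniform on $\{0,\ldots,q-1\}$. Let $m$ be the number of examples on which exactly one of $h,f$ is right. Record these examples in a string $\omega\in\{0,1\}^m$, writing $1$ when $h$ is the one that is right. List all the strings of length $m$ by decreasing number of ones, breaking ties lexicographically, and let $R(\omega)\in\{0,\ldots,2^m-1\}$ be the position of $\omega$. The \emph{winner of the $q$-contest} is $h$ if $qR(\omega)+U<2^m$, and $f$ otherwise.

\begin{lemma}\label{l:contest}
If $N\geq2$ and $q\leq N^2$, the winner $w$ satisfies
\begin{align}
\E L(w)&\leq \frac1qL(h)+\Bigl(1-\frac1q\Bigr)L(f),\label{e:fair}\\
\E L(w)&\leq L(h)+8\sqrt{\frac{L(h)\log N}N}+\frac{32\log N+1}N.\label{e:power}
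\end{align}
\end{lemma}

\begin{proof}
Put $\Delta=L(f)-L(h)$. Both claims are clear if $\Delta=0$. Otherwise, given $m$, the letters of $\omega$ are independent Bernoulli variables with a parameter $p$ such that $p-1/2$ has the sign of $\Delta$. Changing a $0$ to a $1$ lowers $R(\omega)$, so the probability that $h$ wins is non-decreasing in $p$. At $p=1/2$ it equals $1/q$, since $qR(\omega)+U$ is then uniform on $\{0,\ldots,q2^m-1\}$. Therefore $(P[h\text{ wins}]-1/q)\Delta\geq0$, which is (\ref{e:fair}).

For (\ref{e:power}) we may assume $\Delta>0$. Let $S$ be the number of ones minus the number of zeros in $\omega$. If $S>2\sqrt{m\log N}$, Hoeffding's bound gives $R(\omega)+1\leq2^mN^{-2}\leq 2^m/q$, and $h$ wins. So if $h$ loses, then $S\leq\lambda m+\lambda^{-1}\log N$ for every $\lambda>0$.

Write $S=\sum\zeta_i$ and $m=\sum\zeta_i^2$, where $\zeta_1,\ldots,\zeta_N\in\{-1,0,1\}$ are i.i.d., with $\E\zeta_i=\Delta$ and $\E\zeta_i^2\leq v:=\Delta+2L(h)$. For $\lambda\leq1/2$ we have $e^{-\lambda\zeta_i+\lambda^2\zeta_i^2}\leq1-\lambda\zeta_i+4\lambda^2\zeta_i^2$. Markov's inequality with $\lambda=\Delta/(8v)$ yields
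\[P[h\text{ loses}]\leq N\,\E e^{-\lambda S+\lambda^2m}\leq Ne^{-N\Delta^2/(16v)}.\]
If $\Delta^2\geq32v\log N/N$, this is at most $1/N$. If not, then $\Delta\leq32\log N/N+8\sqrt{L(h)\log N/N}$. In both cases (\ref{e:power}) follows from $\E L(w)=L(h)+\Delta P[h\text{ loses}]$.
\end{proof}

\section{Arbitration}\label{s:arbitration}

Let $f,f'$ be classifiers, $\PP$ a finite Borel partition of $\Omega$, $\tau$ a labelled sample, and $r\in\{1,2,\ldots,\infty\}$. We define the \emph{arbitrated classifier} $f\ast f'$. Where $f$ and $f'$ agree, it takes their common value. The rest of the domain is the disjoint union of the sets
\begin{equation}\label{e:D}
D=C\cap\{f=a\}\cap\{f'=b\},\qquad C\in\PP,\quad a\neq b.
\end{equation}
The \emph{voters} of $D$ are the first $r$ examples of $\tau$ lying in $D$, or all such examples if there are fewer. Let $N_y$ be the number of voters labelled $y$. On $D$ the classifier $f\ast f'$ equals $b$ if $N_b>N_a$, and $a$ otherwise.

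\begin{lemma}\label{l:arbitration}
Let $f,f'$ be independent and identically distributed random classifiers, and let $\tau$ be an i.i.d.\ sample independent of them. Then $\E L(f\ast f')\leq\E L(f)$.
\end{lemma}

\begin{proof}
Fix $f,f'$. For a set $D$ as in (\ref{e:D}), put
\[\Delta_D=P[X\in D,Y=a]-P[X\in D,Y=b].\]
Replacing $a$ by $b$ on $D$ changes the error by $\Delta_D$. Averaging over $\tau$, we get
\[\Phi(f,f'):=\E_\tau L(f\ast f')-L(f)=\sum_D\Delta_D\,P[N_b>N_a].\]
Exchanging $f$ and $f'$ produces the same sets $D$ with the same voters, but exchanges $a$ and $b$. Consequently,
\[\Phi(f,f')+\Phi(f',f)=-\sum_D\Delta_D\,\E\sign(N_a-N_b).\]
Sets of measure zero contribute nothing. For any other $D$, given the number of voters, their labels are i.i.d.\ with the law of $Y$ conditioned on $X\in D$. By Lemma~\ref{l:vote}, $\Delta_D\,\E\sign(N_a-N_b)\geq0$. So $\Phi(f,f')+\Phi(f',f)\leq0$. The two summands have the same expectation over $(f,f')$, and the lemma follows.
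\end{proof}

\section{The learning rule}\label{s:rule}

Fix numbers $r_k\in\{1,2,\ldots,\infty\}$ and finite Borel partitions $\PP_1,\PP_2,\ldots$, each refining the one before, which together generate the Borel structure and satisfy
\begin{equation}\label{e:size}
\sum_k3^{-k}|\PP_k|<\infty.
\end{equation}
Such partitions always exist: let $\PP_k$ be generated by the first $k$ sets of a countable generating family. On $[0,1)$ one can take the $2^k$ dyadic intervals. The choice $r_k=\infty$ gives the ordinary vote in a cell. Denote by $C_k(x)$ the cell of $\PP_k$ containing $x$.

The \emph{arbiter tree} $T_k(\sigma)$ of a sample $\sigma$ of size $3^k$ is the following classifier.

\begin{quote}
\hrule
\begin{tabbing}
\quad\=\quad\=\quad\=\kill
\textbf{if} $k=0$, \textbf{return} the constant classifier equal to the only label in $\sigma$\\
cut $\sigma$ into consecutive thirds $\sigma',\sigma'',\tau$\\
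$f\leftarrow T_{k-1}(\sigma')$, \ $f'\leftarrow T_{k-1}(\sigma'')$\\
\textbf{for} every cell $C\in\PP_k$ \textbf{do}\\
\> $a\leftarrow$ the value of $f$ on $C$, \ $b\leftarrow$ the value of $f'$ on $C$\\
\> \textbf{if} $b$ is more frequent than $a$ among the first $r_k$ examples of $\tau$ in $C$\\
\>\> \textbf{then} label $C$ with $b$, \textbf{else} label $C$ with $a$\\
\textbf{return} the labelled partition
\end{tabbing}
\hrule
\end{quote}

By induction $T_k(\sigma)$ is constant on the cells of $\PP_k$, so the description makes sense. For the same reason every non-empty set (\ref{e:D}) is a whole cell, and $T_k(\sigma)=f\ast f'$.

On a sample of size $n$, where $3^k\leq n<3^{k+1}$, our rule returns the arbiter tree of the first $3^k$ examples. We write $T_k$ for this random classifier.

Count finding the cell of a point, or the parent of a cell, as one operation. The training cost satisfies $c_k=2c_{k-1}+O(3^k)$, so it is $O(n)$. A prediction takes one look-up.

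\section{Monotonicity of the expected error}\label{s:monotone}

\begin{theorem}\label{t:smart}
The arbiter tree rule is smart.
\end{theorem}

\begin{proof}
The output only changes when $n$ reaches a power $3^k$. The classifiers $T_{k-1}(\sigma')$ and $T_{k-1}(\sigma'')$ are independent, have the law of $T_{k-1}$, and are independent of $\tau$. Lemma~\ref{l:arbitration} gives $\E L(T_k)\leq\E L(T_{k-1})$.
\end{proof}

\begin{remark}
Lemma~\ref{l:arbitration} assumes nothing about the partition. At each node one may grow it from one half of $\tau$ by any decision tree algorithm, using the labels freely, and let the other half vote in the sets (\ref{e:D}). Conditioning on the first half shows that the resulting rule is still smart.
\end{remark}

\section{Universal consistency}\label{s:consistent}

\begin{theorem}\label{t:consistent}
The arbiter tree rule is strongly universally consistent. Moreover, under every distribution, almost surely, for $\mu$-almost every $x$ the prediction $T_k(x)$ is a Bayes label for all large $k$.
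\end{theorem}

\begin{proof}
For $\mu$-almost every $x$ the following hold.
\begin{enumerate}
\item $\mu(C_k(x))\geq3^{-k}$ for all large $k$. Indeed, the cells of $\PP_k$ violating this have total measure at most $3^{-k}|\PP_k|$, so (\ref{e:size}) and the Borel--Cantelli lemma apply.
\item $P[Y=y\mid X\in C_k(x)]\to\eta_y(x)$ for every $y$, by the martingale convergence theorem.
\item Every Bayes label $y$ at $x$ has $P[Y=y]>0$. Indeed, $\eta_y(x)\geq1/K$, whereas $P[Y=y]=0$ forces $\eta_y=0$ almost everywhere.
\end{enumerate}
Fix such an $x$, let $B$ be its set of Bayes labels, and put $s_k=P[T_k(x)\in B]$. We claim that $\sum_k(1-s_k)<\infty$. We may assume that some label is not in $B$. Let $\epsilon>0$ be the gap between the largest value of $\eta_y(x)$ and the largest value with $y\notin B$.

Write $p(y)=P[T_{k-1}(x)=y]$, and let $N_y$ count the voters of $C_k(x)$ labelled $y$. The two predictions and the voters are independent. Comparing the output with the first prediction, we find
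\begin{equation}\label{e:recursion}
s_k=s_{k-1}+\sum_{a\in B,\ b\notin B}p(a)p(b)\,\E\sign(N_a-N_b).
\end{equation}
In particular $s_k\geq s_{k-1}^2$. Since $s_0>0$ by item 3, all the $s_k$ are positive.

For all $k$ greater than some $k_0$, item 1 shows that the cell has a voter with probability at least $1-e^{-1/3}>1/4$. Increasing $k_0$, we get from item 2 that the probability of each $a\in B$ in the cell exceeds that of each $b\notin B$ by at least $\epsilon/2$. Lemma~\ref{l:vote} now gives $\E\sign(N_a-N_b)\geq\epsilon/8$. Thus
\[s_k\geq s_{k-1}+\frac\epsilon8\,s_{k-1}(1-s_{k-1}),\qquad\text{and so}\qquad 1-s_k\leq\Bigl(1-\frac{\epsilon s_{k_0}}8\Bigr)(1-s_{k-1}).\]
This proves the claim.

By the Borel--Cantelli lemma, almost surely $T_k(x)\in B$ for all large $k$. Fubini's theorem gives the second assertion of the theorem. The first follows from (\ref{e:excess}) by dominated convergence.
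\end{proof}

\section{Rate of convergence}\label{s:rate}

In this section $K=2$ and $\Omega=[0,1)^d$. Put $\theta=\eta_1-\eta_0$. Fix $0<\beta\leq1$ and let $\gamma=\beta/(2\beta+d)$, so that $\gamma\leq1/3$. Let $\PP_k$ consist of the dyadic cubes of side $w_k$, where $w_k$ is the largest power of $1/2$ with
\[w_k^{2\beta+d}\leq k^{-4}3^{-k}.\]
Put $M_k=3^kw_k^d$ and $r_k=\lceil M_k\rceil$. Directly from the definitions,
\begin{equation}\label{e:params}
w_k^\beta\leq3^{-\gamma k},\qquad \sqrt{r_k}\,w_k^\beta\leq k^{-2}+3^{-\gamma k},\qquad M_k\geq2^{-d}k^{-4}3^{2\gamma k}.
\end{equation}
Since $3^{-k}|\PP_k|=1/M_k$, condition (\ref{e:size}) holds. So this arbiter tree rule is smart and strongly consistent under every distribution, smooth or not.

\begin{theorem}\label{t:rate}
Suppose that $\mu$ has a density bounded below by $c_0>0$, that $|\theta(x)-\theta(x')|\leq H\|x-x'\|_\infty^\beta$ for all $x,x'$, and that $\mu\{0<|\theta|\leq t\}\leq C_0t^\alpha$ for all $t>0$, where $\alpha\geq0$. Then the above rule $g$ satisfies, for $n\geq2$,
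\[\bar L_n(g)-L^\ast\leq C\left(n^{-\beta/(2\beta+d)}\log^5n\right)^{1+\alpha},\]
where $C$ depends only on $d,\beta,H,c_0,C_0,\alpha$.
\end{theorem}

For $\alpha=0$ and $C_0=1$ the last assumption is void, and the exponent $\beta/(2\beta+d)$ cannot be improved by any rule, smart or not \citep{Yang}. For $\alpha>0$ the exponent is that of the fast rates of \citet{AT}. The rule does not need to know $\alpha$.

\begin{proof}
Constants below depend only on the listed parameters. Let $3^k\leq n<3^{k+1}$. We may assume that $k$ is larger than a constant. Put $\delta=k^53^{-\gamma k}$ and fix a point $x$ with $|\theta(x)|\geq\delta$, say $\theta(x)\geq\delta$. In particular $\delta\leq1$.

Let $s_j=P[T_j(x)=1]$. Equation (\ref{e:recursion}) becomes
\[s_j=s_{j-1}+a_js_{j-1}(1-s_{j-1}),\qquad a_j=\E\sign(N_1-N_0).\]
Given the number $\nu_j\leq r_j$ of voters in $C_j(x)$, the variable $N_1-N_0$ is a sum of $\nu_j$ independent signs, each with mean at least $\theta(x)-Hw_j^\beta$.

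First we show that the coarse levels do little harm. By the H\"older condition, $\eta_1\geq1/4$ on a neighbourhood of $x$ of constant radius, so $s_0=P[Y=1]$ is at least a positive constant. By Lemma~\ref{l:vote}, $a_j\geq-b_j$, where $b_j=2H\sqrt{r_j}\,w_j^\beta$. The sequence $(b_j)$ is summable by (\ref{e:params}). Use $s_j\geq s_{j-1}^2$ up to the last index with $b_j>1/2$, and $s_j\geq(1-b_j)s_{j-1}$ afterwards. It follows that
\[s_j\geq c_1>0\quad\text{for all }j.\]

Next we show that the last few levels are almost always right. Choose $i$ with $k^2\leq2^i<2k^2$, and let $k-i<j\leq k$. Then $3^{\gamma(k-j)}\leq3^{i/3}\leq2k^{3/2}$, so (\ref{e:params}) gives
\[Hw_j^\beta\leq\delta/2,\qquad M_j\geq2^{-d-2}k^3\delta^{-2}.\]
The number of examples of the last third that fall in $C_j(x)$ is binomial with mean at least $c_0M_j/3$. As $r_j\geq M_j$ and $c_0\leq1$, we have $\nu_j\geq c_0M_j/6$ except with probability $e^{-c_0M_j/24}$. Given $\nu_j$, the probability that $N_1\leq N_0$ is at most $e^{-\nu_j\delta^2/8}$. Therefore
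\[1-a_j\leq2P[N_1\leq N_0]\leq\xi:=4e^{-c_2k^3}\]
for a constant $c_2>0$.

For these $j$ the numbers $t_j=1-s_j$ satisfy $t_j=t_{j-1}(1-a_js_{j-1})\leq t_{j-1}^2+\xi$. Squaring is increasing and $2$-Lipschitz on $[0,1]$, so by induction
\[t_k\leq t_{k-i}^{2^i}+(2^i-1)\xi\leq(1-c_1)^{k^2}+2k^2\xi\leq C_1e^{-c_3k^2}.\]
This bounds the probability of a non-Bayes prediction at every point where $|\theta|\geq\delta$. By (\ref{e:excess}),
\[\bar L_n(g)-L^\ast\leq\delta\,\mu\{0<|\theta|<\delta\}+C_1e^{-c_3k^2}\leq C_0\delta^{1+\alpha}+C_1e^{-c_3k^2}.\]
Since $k=\lfloor\log_3n\rfloor$, the theorem follows.
\end{proof}

\section{Making any rule smart without randomization}\label{s:convert}

Call a rule \emph{conservative} if it only predicts labels that occur in its sample. Any rule becomes conservative if we replace its other predictions by the first label of the sample. At sample size $m$, this increases the expected error by at most the probability that $Y$ is absent from the sample, which is
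\[\sum_yP[Y=y]\,(1-P[Y=y])^m\leq K/m.\]

\begin{theorem}\label{t:convert}
For every conservative deterministic rule $g$ there is a deterministic smart rule $\hat g$, using $g$ as a black box, with the following property. For every $n\geq2$ there is an $m\in(n/12,n]$, depending only on $n$, such that under every distribution
\[\bar L_n(\hat g)\leq\bar L_m(g)+C\sqrt{\frac{\bar L_m(g)\log n}n}+C\,\frac{\log^2n}n,\]
where $C$ is an absolute constant.
\end{theorem}

We borrow from \citet{BDKMMS} the use of cyclic shifts of a classifier and of a slowly vanishing weight on a trivial predictor. Our shifts run along the list of observed labels, so that the trivial predictor is deterministic. The few random choices that remain are read off the order of the labels by the method of \citet{vN}.

\begin{proof}
Set the first example aside. Cut the rest of the sample path into consecutive blocks $A_1,B_1,E_1,A_2,B_2,E_2,\ldots$, where $A_k,B_k,E_k$ have length $2^k$. Let $F_0=G_0$ be the constant classifier equal to the first label. Its expected error is
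\[\Lambda=1-\sum_yP[Y=y]^2,\]
which is also the probability that two independent labels differ.

\emph{A construction with seeds.} At stage $k\geq1$, write $N=2^k$ and $q=(N-1)^2$. Suppose for now that we are given seeds
\[W_k=(I_k,I_k',J_k,U_k)\in\{0,\ldots,N-1\}^2\times\{1,\ldots,N-1\}\times\{0,\ldots,q-1\},\]
which are uniform and are independent of each other, of the first example, and of all the blocks $A_j,B_j$.

Let $h$ be the classifier that $g$ produces from $A_k$, and let $y_0,\ldots,y_{N-1}$ be the labels in $A_k$. Let $t(x)$ be the least index $t$ with $y_t=h(x)$, and put
\[h_i(x)=y_{(t(x)+i)\bmod N},\qquad i=0,\ldots,N-1.\]
Then $h_0=h$. At each $x$ the values $h_i(x)$ run through the whole list of labels, so
\begin{equation}\label{e:shifts}
\sum_{i=0}^{N-1}\E L(h_i)=N\Lambda.
\end{equation}
Let $w$ be the winner of the $q$-contest between $h$ and $F_{k-1}$, held on $B_k$ with the variable $U_k$. Define
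\[F_k=\begin{cases}h_{J_k}&\text{if }I_k=0,\\ w&\text{otherwise,}\end{cases}\qquad\qquad G_k=\begin{cases}G_0&\text{if }I_k'=0,\\ F_k&\text{otherwise.}\end{cases}\]
Put $e_k=\E L(G_k)$. For all $k\geq0$ we have $e_k=2^{-k}\Lambda+(1-2^{-k})\E L(F_k)$. By (\ref{e:fair}) and (\ref{e:shifts}), for $k\geq 1$,
\begin{align*}
e_k&=\frac\Lambda N+\frac1{N^2}\Bigl(\sum_{i=1}^{N-1}\E L(h_i)+q\,\E L(w)\Bigr)\\
&\leq\frac\Lambda N+\frac1{N^2}\Bigl(N\Lambda+(q-1)\E L(F_{k-1})\Bigr)
=\frac{2\Lambda}N+\Bigl(1-\frac2N\Bigr)\E L(F_{k-1})=e_{k-1}.
\end{align*}
Moreover $G_k=w$ except with probability at most $2/N$. So (\ref{e:power}) and Jensen's inequality give
\begin{equation}\label{e:ek}
e_k\leq\bar L_N(g)+8\sqrt{\frac{\bar L_N(g)\log N}N}+\frac{32\log N+3}N.
\end{equation}

\emph{Seeds from the sample.} Read the labels of $E_1,E_2,\ldots$ in disjoint pairs $(y,y')$. Discard the pair if $y=y'$. Otherwise, output the bit $1$ if $y<y'$ and $0$ if $y>y'$. Given which pairs are discarded, these bits are independent and fair.

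The seed $W_k$ has $Z_k\leq2^{5k}$ possible values, which we number from $0$. To obtain it, read groups of $\lceil\log_2Z_k\rceil$ bits until one of them encodes a number less than $Z_k$. This takes at most $10k$ bits on average. Produce $W_1,W_2,\ldots$ in turn. If $\Lambda>0$, all the seeds are almost surely completed. They are independent and uniform, and their values are independent of the times at which they are completed.

\emph{The rule.} Given $n$ examples, let $k$ be the number of complete stages, so that $6\cdot2^k-5\leq n<12\cdot2^k-5$. Let $\kappa$ be the largest $j\leq k$ such that $W_1,\ldots,W_j$ are completed within $E_1,\ldots,E_k$. The rule $\hat g$ returns $G_\kappa$. This is a deterministic function of the sample.

If $\Lambda=0$, it returns $G_0$, whose error is zero. Assume $\Lambda>0$. Then $\kappa$ is independent of the sequence $(G_j)$, and hence $\bar L_n(\hat g)=\E e_\kappa$. Since $\kappa$ is non-decreasing in $n$ and $e_j$ is non-increasing in $j$, the rule is smart.

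The expected number of pairs needed for the first $k$ seeds is at most $5k(k+1)/\Lambda$, and $2^k-1$ pairs are available. As $e_\kappa\leq e_0=\Lambda$, Markov's inequality gives
\[\bar L_n(\hat g)\leq e_k+\Lambda\,P[\kappa<k]\leq e_k+\frac{5k(k+1)}{2^k}.\]
For $k\geq1$ we combine this with (\ref{e:ek}) and take $m=2^k$. For $k=0$ we have $n\leq6$, and the bound holds with $m=1$ once $C$ is large enough.
\end{proof}

For example, take for $g$ the one-inclusion rule of \citet{HLW}, whose expected error is at most $d/(m+1)$ in the realizable case for a binary class of VC dimension $d$. We obtain a deterministic rule that is smart under all distributions and has expected error $O((d+\log^2n)/n)$ under the realizable ones.

\section{Rules that ignore the order}\label{s:blind}

Here $K=2$, the domain has at least two points, and rules may be randomized. A \emph{two-point distribution} is one under which $X$ takes at most two values.

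Call a rule \emph{order-blind} if, for any points $z\neq x$ and any sample located in $\{z,x\}$, the laws of its predictions at $z$ and at $x$ depend only on the sequence of labels seen at $z$ and the sequence of labels seen at $x$, and not on how the two are interleaved. Every permutation-invariant rule is order-blind. So is a nearest neighbour rule that breaks distance ties by index.

Call a rule \emph{finitely valued} if its probability of predicting a given label, at a given point and on a given sample, always lies in one finite set $V$. For deterministic rules $V=\{0,1\}$. If voting ties are broken by a fair coin, then $V=\{0,1/2,1\}$.

Finally, say that a rule \emph{extrapolates} if for arbitrarily large $m$ there are points $z\neq x$ and a label $y$ such that
\begin{enumerate}
\item[(i)] on the sample made of $m$ copies of $(z,y)$, the prediction at $x$ is not random;
\item[(ii)] the prediction at $z$ is surely $y$, both on this sample and after any one of its examples is replaced by an example located at $x$.
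\end{enumerate}

\begin{theorem}\label{t:impossible}
Let $g$ be an order-blind rule which is consistent under all two-point distributions. Assume either that $g$ is deterministic, or that it is finitely valued and extrapolates. Then for infinitely many $n$ there is a two-point distribution under which $\bar L_{n+1}(g)>\bar L_n(g)$. In particular, no deterministic permutation-invariant rule is both universally consistent and smart.
\end{theorem}

Throughout the proof, $g$ satisfies the hypotheses, and we assume for a contradiction that there is an $n_0$ with
\begin{equation}\label{e:assume}
\bar L_{n+1}(g)\leq\bar L_n(g)\quad\text{for all $n\geq n_0$ and all two-point distributions.}
\end{equation}

\begin{lemma}\label{l:extrapolates}
If $g$ is deterministic, then it extrapolates.
\end{lemma}

\begin{proof}
Fix any $z\neq x$ and take $y=1$. Condition (i) is automatic. By consistency under the point mass at $(z,1)$, for all large $n$ the rule predicts $1$ at $z$ on $n$ copies of $(z,1)$. Let $c_n\in\{0,1,2\}$ count how many of the two examples $(x,0),(x,1)$ change this prediction when substituted for one copy. The position of the copy is irrelevant because $g$ is order-blind.

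Give mass $t$ to each of $(x,0),(x,1)$, and $1-2t$ to $(z,1)$. For each large $n$, as $t\to0$,
\[\bar L_n(g)=t+nc_nt+O(t^2).\]
By (\ref{e:assume}), the sequence $nc_n$ is eventually non-increasing. Hence $c_n=0$ for all large $n$, which is (ii).
\end{proof}

In both cases of the theorem we can now fix $m\geq n_0$ and $z,x,y$ satisfying (i) and (ii). Let $a$ be the prediction at $x$ in (i), and $b=1-a$. Consider the distributions giving
\[\text{mass $s$ to }(x,b),\qquad\text{mass $t$ to }(x,a),\qquad\text{mass $1-s-t$ to }(z,y).\]
Take a uniformly ordered $n$-sample with $i$ copies of $(x,b)$, $j$ copies of $(x,a)$, and $n-i-j$ copies of $(z,y)$. Let $u_n(i,j)$ be the probability that the rule predicts $1-y$ at $z$, and $v_n(i,j)$ the probability that it predicts $b$ at $x$. Since $g$ is order-blind, each of these is an average of $\binom{i+j}i$ elements of $V$. In particular, $u_n(i,0)$ and $v_n(i,0)$ belong to $V$.

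The point $x$ contributes $s$ to the error if $a$ is predicted there, and $t$ if $b$ is. Thus $\bar L_n(g)=s+Q_n(s,t)$, where
\begin{equation}\label{e:Q}
Q_n(s,t)=\sum_{i+j\leq n}\frac{n!\,s^it^j(1-s-t)^{n-i-j}}{i!\,j!\,(n-i-j)!}\Bigl[(1-s-t)u_n(i,j)+(t-s)v_n(i,j)\Bigr].
\end{equation}
By (\ref{e:assume}), $Q_{n+1}\leq Q_n$ for $n\geq m$. We examine two rays: $t=2s$, on which $a$ is the right answer at $x$, and $t=0$, on which it is the wrong one. Put
\[d_n=\min\bigl(\{i+j\colon u_n(i,j)>0\}\cup\{i+j+1\colon v_n(i,j)>0\}\bigr),\]
with $\min\emptyset=\infty$.

\begin{lemma}\label{l:dn}
$d_n\to\infty$.
\end{lemma}

\begin{proof}
On the ray $t=2s$ all the terms of (\ref{e:Q}) are non-negative, so $d_n$ is the order of vanishing of $Q_n(s,2s)$ at $s=0$. Since $0\leq Q_{n+1}(s,2s)\leq Q_n(s,2s)$, the sequence $(d_n)_{n\geq m}$ is non-decreasing. Conditions (i) and (ii) say that $d_m\geq2$.

Suppose that $d_n=d<\infty$ for all large $n$. Then the coefficient of $s^d$ in $Q_n(s,2s)$ is eventually non-increasing. This coefficient is a sum of non-negative terms. At least one of them comes from a non-zero $u_n(i,j)$ or $v_n(i,j)$ with $1\leq i+j\leq d$. That value is at least $2^{-d}\min(V\setminus\{0\})$, and its multinomial coefficient is at least $n$ when $n>d$. So the coefficient of $s^d$ tends to infinity, a contradiction.
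\end{proof}

On the ray $t=0$, equation (\ref{e:Q}) becomes
\begin{equation}\label{e:axis}
Q_n(s,0)=\sum_{i=0}^{n+1}\Gamma_n(i)\,s^i(1-s)^{n+1-i},\qquad
\Gamma_n(i)=\binom ni u_n(i,0)-\binom n{i-1}v_n(i-1,0),
\end{equation}
where terms with an index out of range are zero. Let $k_n$ be the least $i$ with $\Gamma_n(i)\neq0$, or $\infty$ if there is none.

\begin{lemma}\label{l:kn}
$k_n\geq(n-m)/|V|^2$ for all $n\geq m$.
\end{lemma}

\begin{proof}
All indices in this proof are at least $m$. We have $k_n\geq d_n\geq2$, so $k_n\to\infty$ by Lemma~\ref{l:dn}.

Whenever $k_n$ is finite, $\Gamma_n(k_n)>0$. Otherwise there would be a $c>0$ with
\[Q_{n'}(s,0)\leq Q_n(s,0)\leq-cs^{k_n}\]
for all small $s$ and all $n'\geq n$. This would force $k_{n'}\leq k_n$ for all $n'\geq n$, which is impossible.

Consequently each $Q_n(s,0)$ is non-negative for small $s$. From $Q_{n+1}\leq Q_n$ we conclude that $k_n$ is non-decreasing, and that
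\begin{equation}\label{e:gamma}
0<\Gamma_{n'}(k)\leq\Gamma_n(k)\qquad\text{if $n<n'$ and }k_n=k_{n'}=k<\infty.
\end{equation}
In this situation $k\leq n$, because $\Gamma_n(n+1)\leq0$. With $u=u_n(k,0)$ and $v=v_n(k-1,0)$ we can write
\[\Gamma_n(k)=\binom n{k-1}\Bigl(\frac{n-k+1}k\,u-v\Bigr).\]
This is positive, so $u>0$, and the expression increases strictly if $n$ increases while $k,u,v$ stay fixed. By (\ref{e:gamma}), distinct $n$ with the same finite value of $k_n$ must therefore have distinct pairs $(u,v)\in V^2$. So the non-decreasing sequence $(k_n)$ takes each finite value at most $|V|^2$ times, and the lemma follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:impossible}]
Fix $0<s<|V|^{-2}$ and take $t=0$. The label is then a function of the point, so $L^\ast=0$. On the other hand, $|\Gamma_n(i)|\leq\binom{n+1}i$. By (\ref{e:axis}), Lemma~\ref{l:kn} and the law of large numbers,
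\[|\bar L_n(g)-s|=|Q_n(s,0)|\leq P[\mathrm{binomial}(n+1,s)\geq k_n]\longrightarrow0.\]
Thus $\bar L_n(g)\to s>L^\ast$, contrary to consistency. So (\ref{e:assume}) fails for every $n_0$.
\end{proof}

\begin{remark}
With voting ties broken by a coin, the classical rules are finitely valued and extrapolate. For a histogram, take $z,x$ in one cell. For a non-negative kernel which is maximal at the origin and positive near it, take $x$ close to $z$. For a nearest neighbour rule with non-increasing non-negative weights, not all zero, any two points will do. Breaking distance ties at random gives the same expected error as breaking them by index, so that convention is covered too.

For nearest neighbour rules in $\R^d$ the atoms are not essential. Spread the mass at $z$ and at $x$ smoothly over two small balls, with the label independent of the position inside each ball. This leaves every $\bar L_n(g)$ unchanged.
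\end{remark}

\begin{remark}
None of the three structural hypotheses can simply be dropped. The arbiter tree rule is deterministic, smart and consistent, but it is not order-blind. Applied to a randomly shuffled sample, it becomes permutation-invariant and still extrapolates, but it is no longer finitely valued. Finally, consider the rule which takes the majority of the labels observed exactly at the query point, tossing a coin if they are tied or absent. It is permutation-invariant, finitely valued and consistent under two-point distributions, and it is smart by Lemma~\ref{l:vote}. It does not extrapolate.
\end{remark}

\section{Concluding remarks}

Among deterministic rules, the conjecture of Devroye, Gy\"orfi and Lugosi holds for all those that treat the sample as an unordered collection. It fails as soon as the sample may be cut recursively into thirds.

The distributions in Theorem~\ref{t:impossible} depend on $n$ and, for a general rule, have atoms. We do not know whether a deterministic permutation-invariant rule can be consistent and smart under all distributions with a density.

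We have not tried to optimize the logarithmic factors in Theorems~\ref{t:rate} and~\ref{t:convert}. The cells in Theorem~\ref{t:rate} are tuned to the smoothness $\beta$. Theorem~\ref{t:convert} can be applied to rules that adapt to the smoothness, but it would be interesting to obtain adaptation from an arbiter tree directly.

\begin{thebibliography}{99}

\bibitem[Audibert and Tsybakov(2007)]{AT}
J.-Y. Audibert and A.~B. Tsybakov. Fast learning rates for plug-in classifiers. \emph{Annals of Statistics}, 35:608--633, 2007.

\bibitem[B\"orgers et~al.(2004)]{BMS}
T. B\"orgers, A.~J. Morales, and R. Sarin. Expedient and monotone learning rules. \emph{Econometrica}, 72:383--405, 2004.

\bibitem[Bousquet et~al.(2022)]{BDKMMS}
O. Bousquet, A. Daniely, H. Kaplan, Y. Mansour, S. Moran, and U. Stemmer. Monotone learning. In \emph{Conference on Learning Theory}, 2022. arXiv:2202.05246.

\bibitem[Chan and Stolfo(1995)]{CS}
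P.~K. Chan and S.~J. Stolfo. Learning arbiter and combiner trees from partitioned data for scaling machine learning. In \emph{First International Conference on Knowledge Discovery and Data Mining}, 1995.

\bibitem[Devroye et~al.(1996)]{DGL}
L. Devroye, L. Gy\"orfi, and G. Lugosi. \emph{A Probabilistic Theory of Pattern Recognition}. Springer, 1996.

\bibitem[Haussler et~al.(1994)]{HLW}
D. Haussler, N. Littlestone, and M.~K. Warmuth. Predicting $\{0,1\}$-functions on randomly drawn points. \emph{Information and Computation}, 115:248--292, 1994.

\bibitem[Loog et~al.(2019)]{LVM}
M. Loog, T. Viering, and A. Mey. Minimizers of the empirical risk and risk monotonicity. In \emph{Advances in Neural Information Processing Systems}, 2019.

\bibitem[Mhammedi(2021)]{Mhammedi}
Z. Mhammedi. Risk-monotonicity in statistical learning. In \emph{Advances in Neural Information Processing Systems}, 2021. arXiv:2011.14126.

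\bibitem[Pestov(2022)]{Pestov}
V. Pestov. A universally consistent learning rule with a universally monotone error. \emph{Journal of Machine Learning Research}, 23, 2022. arXiv:2108.09733.

\bibitem[Schapire(1990)]{Schapire}
R.~E. Schapire. The strength of weak learnability. \emph{Machine Learning}, 5:197--227, 1990.

\bibitem[Schlag(1998)]{Schlag}
K.~H. Schlag. Why imitate, and if so, how? A boundedly rational approach to multi-armed bandits. \emph{Journal of Economic Theory}, 78:130--156, 1998.

\bibitem[Simon(2015)]{Simon}
H.~U. Simon. An almost optimal PAC algorithm. In \emph{Conference on Learning Theory}, 2015.

\bibitem[von Neumann(1951)]{vN}
J. von Neumann. Various techniques used in connection with random digits. \emph{National Bureau of Standards Applied Mathematics Series}, 12:36--38, 1951.

\bibitem[Yang(1999)]{Yang}
Y. Yang. Minimax nonparametric classification. Part I: Rates of convergence. \emph{IEEE Transactions on Information Theory}, 45:2271--2284, 1999.

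\end{thebibliography}

\end{document}
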